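# The Approximation Threshold of Maximum Weighted Edge Biclique and Its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the maximum weighted edge biclique problem, $\mathcal S$-MWEB, the edges of a complete bipartite graph carry positive and negative weights from a set $\mathcal S$, and one seeks the heaviest biclique. Let $\eta$ be the size of the larger side, let $\rho$ be $|\min\mathcal S|$ divided by the least positive weight, and put $R=\eta\min\{1,\rho\}$. A simple algorithm achieves ratio $O(1+R)$. For efficiently computable weights with $R\ge\eta^{\Omega(1)}$, we prove that ratio $R^{1-\epsilon}$ is NP-hard for every $\epsilon>0$. The same bound holds down to $R=(\log\eta)^{\omega(1)}$ unless NP has subexponential-time algorithms. In particular, $\{-1,1\}$-MWEB on $n$ vertices is NP-hard to approximate within $n^{1-\epsilon}$. Tan had obtained $n^{1/5-\epsilon}$ for these weights, and a small exponent for a restricted range of other weights, assuming $\mathsf{RP}\ne\mathsf{NP}$. We give two applications: 1) biclustering in the simple SAMBA model is NP-hard to approximate within $n^{1-\epsilon}$; and 2) Minimum Description Length with Holes is NP-hard to approximate within an additive $n^{2-\epsilon}$.

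## 1 Introduction

A *biclique* of a bipartite graph is a complete bipartite subgraph, and *maximum edge biclique* (MEB) asks for one with as many edges as possible. Feige and Kogan [10] conjectured that MEB is hard to approximate within a polynomial factor. Ambühl, Mastrolilli and Svensson [1], building on Khot [14], proved this assuming that NP has no randomized subexponential algorithms. The factor $n^{1-\epsilon}$ follows, under randomized reductions, from a strong form of the Unique Games Conjecture [5] or from the Small Set Expansion Hypothesis [16]. Applications to noisy data call for the following weighted problem, studied by Tan [22].

**Definition 1 ($\mathcal S$-MWEB).**

**Instance:** A complete bipartite graph with sides $V_1,V_2$ and edge weights in $\mathcal S$, a finite set of rationals containing both signs. We write $\eta=\max\{|V_1|,|V_2|\}$ and $n=|V_1|+|V_2|$.

**Question:** Find $U_1\subseteq V_1$ and $U_2\subseteq V_2$ maximizing the total weight of $U_1\times U_2$.

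Equivalently, one seeks a submatrix of largest sum. The set $\mathcal S$ may depend on $\eta$. Define
$$\rho=\frac{|\min\mathcal S|}{\min\{w\in\mathcal S:w>0\}},\qquad R=\eta\min\{1,\rho\}.$$
We always assume that the two weights defining $\rho$ can be computed in time polynomial in $\eta$.

Tan's main theorem concerns sets with $|\min\mathcal S/\max\mathcal S|$ between $\eta^{\delta-1/2}$ and $\eta^{1/2-\delta}$. It excludes ratio $n^\epsilon$, for some $\epsilon=\epsilon(\delta)>0$, unless $\mathsf{RP}=\mathsf{NP}$. He obtained exponent $1-\epsilon$ for $\{-1,0,1\}$, but only $1/5-\epsilon$ for $\{-1,1\}$, and he asked what happens outside his range. Exact NP-hardness for $\{-1,1\}$ was proved later [7, 12]. We know of no later improvement of his exponents. The results on MEB concern $\mathcal S=\{-\eta,1\}$, where an optimal solution can avoid all negative edges. For small $\rho$, a heavy biclique may consist mostly of negative edges.

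Our main result, Theorem 2, identifies $R$ as the approximation threshold. Ratio $2+4R$ is achievable, and ratio $R^{1-\epsilon}$ is NP-hard whenever $R\ge\eta^{\Omega(1)}$. Thus the optimal exponent for $\{-\eta^{\delta},1\}$-MWEB is
$$\min\{1,\,1+\delta\}\qquad\text{for every fixed }\delta>-1,$$
unless $\mathsf P=\mathsf{NP}$. This makes Tan's exponent optimal, removes the randomness from his reduction, and answers his question about the remaining weights.

The difficulty in a biclique reduction is that the two sides of a solution may refer to disjoint parts of the encoded proof. Like Khot [14], we counter this with an algebraic proof system. Ours encodes the witness by determinants, which are affine along a small-bias set of directions. One vertex can then speak cheaply about many almost independent parts of the proof, and the reduction stays polynomial. The test on the other side follows Håstad's use of many tables and side conditions [13], with low-degree long codes and low-rank decoding in the spirit of [8, 15]. The last step develops Tan's idea of replacing a weight by a random weight of the same mean.

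Section 2 proves the main result, Section 3 gives the applications, and Section 4 lists open questions.

## 2 Approximating $\mathcal S$-MWEB Within $R^{1-\epsilon}$ is Hard

We reduce from 4-colorability of a graph $H$ on $m$ vertices, with $m$ large. Logarithms are binary, and $q$ is a large constant power of $4$. We begin with three known results.

**Lemma 1 ([11, 21]).** *Fix $q\ge64$. For each $i\ge1$ there is a curve over $\mathbb F_q$ of genus at most $q^{i/2}$, with a rational point $P_\infty$ and $(\sqrt q-1)q^{i/2}$ further rational points. Generator matrices of the codes obtained by evaluating $L(tP_\infty)$ at these further points can be computed in time polynomial in their length.*

A *projection game* is a distribution on edges $(T,u)$ between big and small vertices. Each big vertex has a set $\Sigma_T$ of admissible labels, and each edge has a map $\pi_{T,u}$. A labeling $y$ satisfies the edge if $y_T\in\Sigma_T$ and $\pi_{T,u}(y_T)=y_u$. The *value* is the largest probability of satisfying a random edge.

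**Lemma 2 ([19, 9]).** *If a projection game has value at most $1-\gamma$, its $h$-fold parallel repetition has value at most $2^{-\Omega(\gamma^2h)}$, regardless of the number of labels.*

**Lemma 3 ([25]).** *For every $\epsilon>0$ there are $a,b>0$ with the following property. For each fixed $s\in(0,1/2]$ and each large power of two $N$, one can construct in time $\mathrm{poly}(N)$ a map $\Gamma:[N]\times[D]\to[M]$ with $M\ge N^a$ and $D\le b\log N/\log(1/s)$, such that $|\Gamma(Z\times[D])|\ge sM$ whenever $|Z|\ge N^\epsilon$.*

### 2.1 Three Technical Lemmas

Let $\mathcal D$ be a multiset of vectors, called *directions*, in a finite $\mathbb F_q$-space $G$. Its *bias* is the maximum of $\Pr_{v\in\mathcal D}[\xi(v)=0]$ over nonzero linear forms $\xi$. A function $F:G\to\mathbb F_q^d$ has *degree at most $e$ along $\mathcal D$* if $t\mapsto F(x+tv)$ has degree at most $e$ for all $x\in G$ and $v\in\mathcal D$.

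If $\mathcal D$ has bias $\lambda$, then
$$\mathcal D^{(h)}=\{(t_1v,\dots,t_hv):v\in\mathcal D,\ t_i\in\mathbb F_q\}$$
has bias at most $\lambda+1/q$ in $G^h$.

The first lemma uses the self-correction of Rubinfeld and Sudan [20], iterated over a small-bias set in the manner of [4].

**Lemma 4.** *There is an absolute $c_0>0$ such that the following hold when $e\le8$ and both $1/(q-1)$ and the bias of $\mathcal D$ are at most $c_0$.*

*(a) Let $\delta\le c_0$. Suppose that for every $v\in\mathcal D$, the function $t\mapsto F(x+tv)$ has degree at most $e$ for all but a $\delta$ fraction of $x$. Then $F$ agrees, outside a $4\delta$ fraction of $G$, with a function of degree at most $e$ along $\mathcal D$.*

*(b) A nonzero function of degree at most $e$ along $\mathcal D$ is nonzero on at least half of $G$.*

*Proof.* Let $M\phi(x)=\mathbb E_{v\in\mathcal D,\,t\ne0}\,\phi(x+tv)$. The characters of $G$ diagonalize $M$. The eigenvalue belonging to $\xi$ is $p_\xi-(1-p_\xi)/(q-1)$, where $p_\xi=\Pr[\xi(v)=0]$. So $M$ has norm at most $c_0$ on functions of mean zero.

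For (b), let the support $S$ have density $\mu>0$. A line through a point of $S$ has at most $e$ zeros. Hence
$$\Big(1-\frac e{q-1}\Big)\mu\le\langle1_S,M1_S\rangle\le\mu^2+c_0\mu,$$
which gives $\mu\ge1/2$.

For (a), a *pattern* $h$ consists of $v\in\mathcal D$ and distinct nonzero $t_1,\dots,t_{e+1}$. Put $t_0=0$ and $h_i=t_iv$. Let $a_0=1,a_1,\dots,a_{e+1}$ satisfy $\sum_i a_iP(t_i)=0$ for all polynomials $P$ of degree at most $e$, and put
$$D_hF(x)=\sum_i a_iF(x+h_i).$$
These operators commute. Moreover, $F$ has degree at most $e$ along $\mathcal D$ exactly when all $D_hF$ vanish.

Let $s_h$ be the indicator of $D_hF\ne0$, and let $\bar s=\mathbb E_hs_h$. The hypothesis gives $\max_h\mathbb E_x s_h(x)\le\delta$. We show that changing $F$ on a $2\delta$ fraction of $G$ reduces this bound to $\delta/2$. Repeating until the bound is below $1/|G|$ proves (a).

Let $E(x)$ be a most frequent value of $D_hF(x)$ over $h$. If $E(x)\ne0$ then $\bar s(x)\ge1/2$, so $E$ is supported on at most a $2\delta$ fraction of $G$. Expanding $D_hD_{h'}F=D_{h'}D_hF$ gives
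$$\Pr_{h,h'}[D_hF(x)\ne D_{h'}F(x)]\le2(e+1)M\bar s(x).$$
The same bound therefore holds for $\Pr_{h'}[D_{h'}F(x)\ne E(x)]$.

Fix $h$. By Chebyshev's inequality, all but an $O(c_0^2\delta)\le\delta/2$ fraction of $x$ satisfy
$$Ms_h(x)\le\tfrac1{400},\qquad M\bar s(x+h_i)\le\tfrac1{400}\quad(0\le i\le e+1).$$
For such $x$, a union bound gives a pattern $h'$ with $D_{h'}F(x+h_i)=E(x+h_i)$ for all $i$, and $D_hF(x+h'_j)=0$ for all $j\ge1$. Then
$$D_hE(x)=D_hD_{h'}F(x)=D_{h'}D_hF(x)=D_hF(x).$$
So $F-E$ is the required modification. ∎

The next proof is a short instance of degree lowering, a method of Peluse [17]. For Gowers norms and Bogolyubov's argument, see [24].

**Lemma 5.** *Fix $\ell$. Let $A\subseteq\mathbb F_q^2$ have density $\mu$ and be invariant under multiplication by $\mathbb F_q^*$. Let $L:\mathbb F_2^\ell\to\mathbb F_q^2$ be a uniform $\mathbb F_2$-affine map. As $q\to\infty$, uniformly in $A$, the set $L^{-1}(A)$ is within total variation distance $o(1)$ of a set containing each point independently with probability $\mu$.*

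*Proof.* Put $\phi=1_A-\mu$ and $\psi(t)=(-1)^{\mathrm{Tr}\,t}$. We first claim that for fixed $J$, arbitrary $h_1,\dots,h_J\in\mathbb F_q^2$, and any nonzero $\mathbb F_q$-linear form $\xi$,
$$\mathbb E_x\,\psi(\xi(x))\prod_i\phi(x+h_i)=o(1).\tag{1}$$
By invariance, for each $t\ne0$ this average equals
$$\mathbb E_x\,\psi(\xi(x)/t)\prod_i\phi(x+th_i).$$
Average over all $t\in\mathbb F_q$, with $1/0=0$, at a cost of $O(1/q)$.

As a function of $(x,t)$, the factor $\phi(x+th_i)$ is invariant under translation by $\mathbb F_q\cdot(h_i,1)$. One application of Cauchy–Schwarz for each $i$ removes these factors. It bounds the $2^J$-th power of the average by
$$\mathbb E_{x,t,\nu}\prod_{\omega\in\{0,1\}^J}\psi\left(\frac{\xi(x+\sum_i\omega_i\nu_ih_i)}{t+\omega\cdot\nu}\right),\qquad \nu\in\mathbb F_q^J.$$
The average over $x$ vanishes unless $\sum_\omega1/(t+\omega\cdot\nu)=0$. With probability $1-O_J(1/q)$ the elements $\omega\cdot\nu$ are distinct. The sum is then a nonzero rational function of $t$ with $O_J(1)$ zeros and poles. This proves (1).

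Write $\partial_h\phi(x)=\prod_{\omega\in\{0,1\}^j}\phi(x+\omega\cdot h)$. By (1) and Parseval's identity, for each fixed $j\ge0$,
$$\|\phi\|_{U^{j+2}}^{2^{j+2}}=\mathbb E_h\sum_\xi\widehat{\partial_h\phi}(\xi)^4\le\mathbb E_h\widehat{\partial_h\phi}(0)^2+o(1)=\|\phi\|_{U^{j+1}}^{2^{j+1}}+o(1).$$
Since $\|\phi\|_{U^1}=0$, we get $\|\phi\|_{U^\ell}=o(1)$. The Gowers–Cauchy–Schwarz inequality gives $\mathbb E\prod_{s\in S}\phi(L(s))=o(1)$ for every nonempty $S\subseteq\mathbb F_2^\ell$. Expanding the probability of each outcome in these moments proves the lemma. ∎

The third lemma combines conditioning to reduce correlation, as in [18], with Bogolyubov's argument.

**Lemma 6.** *For every $K\ge1$ there is $\kappa$ such that for every $\delta>0$ there is $k$ with the following property. Let $\mathcal P$ be a finite $\mathbb F_2$-space, let $\mathcal A\subseteq\mathcal P^k$ have density at least $2^{-Kk}$, and let $B$ be the union of the spans of its tuples. Then some subspace $Q$ of codimension at most $\kappa$ satisfies $|Q\setminus B|\le\delta|\mathcal P|$.*

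*Proof.* Let $k=6t$. Close $\mathcal A$ under permutations of coordinates, which does not change $B$. Draw $(g_1,\dots,g_k)$ uniformly from $\mathcal A$, and consider the entropy deficits
$$d_j=\log|\mathcal P|-\mathrm H(g_{j+1}\mid g_1,\dots,g_j),\qquad 0\le j<k.$$
They are nonnegative, nondecreasing by symmetry, and sum to at most $Kk$. So $d_{3t}\le2K$, and some $j\le3t-3$ has $d_{j+3}-d_j\le2K/t$.

Given $g_1,\dots,g_j$, let $\nu$ be the law of the next coordinate and $\tilde\nu$ the law of the next four. Their relative entropies satisfy
$$\mathbb E\,\mathrm{KL}(\nu\|\mathrm{uniform})=d_j\le2K,\qquad
\mathbb E\,\mathrm{KL}(\tilde\nu\|\nu^4)=\sum_{i=0}^3(d_{j+i}-d_j)\le\frac{6K}t.$$
Fix a conditioning for which they are at most $6K$ and $18K/t$. Under $\tilde\nu$, the sum of the four coordinates always lies in $B$. Under $\nu^4$, it therefore lies outside $B$ with probability at most $1-2^{-18K/t}\le18K/t$.

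Let $A=\{g:\nu(g)\ge1/(2|\mathcal P|)\}$ have density $\mu$. We have $\nu(A)\ge1/2$ and $6K\ge\nu(A)\log(1/\mu)-1$, so $\mu\ge2^{-12K-2}$.

Let $Q$ be the common kernel of the characters with $\widehat{1_A}^{\,2}\ge\mu^3/2$. By Parseval's identity there are at most $2/\mu^2$ of them, and the fourfold convolution of $1_A$ is at least $\mu^4/2$ on $Q$. Hence
$$\frac{\mu^4}{32}\cdot\frac{|Q\setminus B|}{|\mathcal P|}\le\frac{18K}t.$$
Take $\kappa=\lceil2^{24K+5}\rceil$ and $t$ large. ∎

### 2.2 A Projection Game with Low-Degree Labels

We first express colorability as one identity. It is a zero test of the kind used in [3], with determinants in place of the usual low-degree extension. Algebraic-geometry codes were used for PCPs in a different way in [2].

**Lemma 7.** *From $H$ one can construct in polynomial time an $\mathbb F_q$-space $G_0$ of dimension $O_q(\log m)$, a family $\mathcal D_0$ of $O_q(\log m)$ directions of bias at most $4/(\sqrt q-1)$, and functions $A:G_0^2\to\mathbb F_q$ and $Z:G_0^2\to\mathbb F_q^d$. Here $d=O_q(\log m)$, and $A,Z$ have degree at most $2$ along $\mathcal D_0^{(2)}$. Consider the identity*
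$$A(z)\big((f(x_1)+f(x_2))^3+1\big)=\langle Z(z),F(z)\rangle\quad\text{for all }z=(x_1,x_2).\tag{2}$$
*If any functions $f,F$ satisfy (2), then $H$ is 4-colorable. If $H$ is 4-colorable, then (2) has a solution with $f$ of degree at most $1$ along $\mathcal D_0$ and $F$ of degree at most $6$ along $\mathcal D_0^{(2)}$.*

*Proof.* Add isolated vertices so that $H$ has vertex set $\{0,1\}^k$, where $k=\lceil\log m\rceil$. Apply Lemma 1 with the least $i$ such that $q^{i/2}\ge k$, and with $t=2q^{i/2}$. By Riemann–Roch the code has dimension at least $k$. Gaussian elimination gives codewords $c_1,\dots,c_k$ and positions $P_1,\dots,P_k$ such that $(c_i(P_j))$ is the identity matrix.

Let $G_0$ be the dual of the span of the coordinatewise products $c_ic_j$. Let $\mathcal D_0$ consist of the evaluations $v_P$ at all positions $P$. A nonzero word of this span comes from $L(2tP_\infty)$, so it has at most $2t$ zeros. This proves the bias bound.

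For $x\in G_0$, let $X(x)$ be the $k\times k$ matrix with entries $x(c_ic_j)$. Each $X(v_P)$ has rank at most one. Thus, for any constant matrix $Y$, *every minor of $X(x)+Y$ has degree at most $1$ along $\mathcal D_0$*. Also, $X(v_{P_j})$ is the $j$-th diagonal matrix unit. So for every $b\in\{0,1\}^k$ there is a point $x_b$ with $X(x_b)=\mathrm{diag}(b)$.

Orient the edges of $H$ arbitrarily, and define
$$\chi_b(x)=\det\big(X(x)+I+\mathrm{diag}(b)\big),\qquad A(z)=\sum_{(b,b')\in E(H)}\chi_b(x_1)\chi_{b'}(x_2).$$
Then $\chi_b(x_{b'})$ is $1$ for $b=b'$ and $0$ otherwise. Moreover $\sum_b\chi_b=1$, because in characteristic two this sum extracts the coefficient of $b_1\cdots b_k$.

For each of $x_1$ and $x_2$, let the coordinates of $Z$ list the functions $X_{ii}^2+X_{ii}$ and a basis of the span of the linear forms $X_{ij}$, $i\ne j$.

Suppose (2) holds. For an edge $(b,b')$, we have $A=1$ and $Z=0$ at $(x_b,x_{b'})$. Hence $f(x_b)+f(x_{b'})\in\mathbb F_4^*$. An $\mathbb F_4$-linear projection $\mathbb F_q\to\mathbb F_4$ turns $b\mapsto f(x_b)$ into a proper coloring.

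Conversely, let $w_b\in\mathbb F_4$ be a proper coloring, and put $f=\sum_bw_b\chi_b$. Let $\mathcal J_e$ be the space of functions $\langle Z,F\rangle$ with $F$ of degree at most $e$ along $\mathcal D_0^{(2)}$. If $b_i\ne b'_i$, expand both determinants along row $i$, with minors $M_j$ and $M'_j$. In either variable, this gives
$$\chi_b\chi_{b'}=(X_{ii}^2+X_{ii})M_iM_i'+\sum_{j\ne i}X_{ij}\big(M_j\chi_{b'}+(X_{ii}+1+b_i)M_iM_j'\big)\in\mathcal J_3.$$
Since $f+w_b=\sum_{b'\ne b}(w_{b'}+w_b)\chi_{b'}$, we get $\chi_b\cdot(f+w_b)\in\mathcal J_3$.

For an edge $(b,b')$, put $c=w_b+w_{b'}$ and $g=f(x_1)+f(x_2)$. Then $\chi_b(x_1)\chi_{b'}(x_2)(g+c)\in\mathcal J_4$. As $c^3=1$, we have $g^3+1=(g+c)(g^2+cg+c^2)$. Summing over the edges shows that the left side of (2) lies in $\mathcal J_6$. ∎

**Lemma 8.** *For every large $q$ and every $\delta>0$, one can construct from $H$ in polynomial time a projection game with the following properties.*

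1. *The big vertices form an $\mathbb F_q$-space $G$, with a direction family $\mathcal D$ of polynomial size and bias $O(q^{-1/2})$. The big endpoint of a random edge is uniform, and every edge has probability at least $1/\mathrm{poly}(m)$.*
2. *Big labels are vectors $y=(y',y'')$ over $\mathbb F_q$, where $y'$ has length $O_{q,\delta}(1)$ and $y''$ has length $O_{q,\delta}(\log m)$. Each $\Sigma_T$ is defined by equations of the form "a polynomial of degree at most $3$ in $y'$ equals a linear form in $y''$".*
3. *The labels of a small vertex $u$ form an $\mathbb F_q$-space $W_u$ of dimension $O_{q,\delta}(\log m)$. All projections are linear.*
4. *If $H$ is 4-colorable, some labeling satisfies all edges and has $T\mapsto y_T$ of degree at most $7$ along $\mathcal D$. Otherwise the value is at most $\delta$.*

*Proof.* Use the variables $f(x)\in\mathbb F_q$, $F(z)\in\mathbb F_q^d$ and $\Phi(z,\zeta)\in\mathbb F_q$, where $x\in G_0$, $z\in G_0^2$ and $\zeta\in\mathbb F_q^d$. A *type* is a triple $\tau=(v,t_1,t_2)\in\mathcal D_0\times\mathbb F_q^2$. Write $v_\tau=(t_1v,t_2v)$. The test indexed by $T=(z,\zeta)$ and $\tau$ checks that:

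- $t\mapsto f(x_1+tv)$ has degree at most $1$;
- $t\mapsto\Phi(z+tv_\tau,\zeta)$ has degree at most $6$;
- $\Phi(z,\zeta)=\langle\zeta,F(z)\rangle$;
- equation (2) holds at $z$.

Each test reads $2q+2$ variables, counted with repetition.

Suppose an assignment fails at most a $\gamma$ fraction of the tests. Then $t\mapsto\langle\zeta,F(z+tv_\tau)\rangle$ has degree above $6$ with probability at most $(q+1)\gamma$. If $F$ has degree above $6$ on a line, then so does $\langle\zeta,F\rangle$ for at least half of all $\zeta$. By Markov's inequality, for at least half of the types, both $f$ and $F$ exceed their degree bounds on at most an $8(q+1)\gamma$ fraction of the corresponding lines.

Keeping only these types at most doubles the biases. By Lemma 4(a), we can change $f$ and $F$ on an $O(q\gamma)$ fraction of their domains so that they obey their degree bounds along all retained directions. The difference of the two sides of (2) then has degree at most $8$ along the retained $v_\tau$, and its support has density $O(q\gamma)$. For a small constant $\gamma=\gamma(q)$, Lemma 4(b) makes the difference zero. So $H$ is 4-colorable.

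Now form a game whose big vertices are the pairs $T$ and whose small vertices are the variables. A label of $T$ has slots for $f(x_1),f(x_2),F(z),\Phi(z,\zeta)$, and for the remaining points on the two lines of every type. The first two slots form $y'$. There are $O_q(\log m)$ types, so the total length is $O_q(\log m)$. A label is admissible if it passes the tests of all types and gives equal values to slots naming the same variable.

A random edge chooses $T$, a type, and one of the slots read by that test. It joins $T$ to the variable in that slot, and the projection reads the slot. If $H$ is not 4-colorable, the value is at most $1-\gamma/(2q+2)$.

Take the directions $\mathcal D_1=\mathcal D_0^{(2)}\times\mathbb F_q^d$, which have bias $O(q^{-1/2})$. If $H$ is 4-colorable, use the solution from Lemma 7 and $\Phi=\langle\zeta,F\rangle$. As a function of $T$, every slot is a translate of $f(x_1)$, $f(x_2)$, $F$ or $\Phi$. It therefore has degree at most $7$ along $\mathcal D_1$.

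Finally, repeat the game $h=h(q,\delta)$ times using Lemma 2, and put $\mathcal D=\mathcal D_1^{(h)}$. The degree bound is preserved, and the bias grows by at most $1/q$. ∎

### 2.3 From the Game to a Matrix of Conflicts

Fix an integer $C\ge3$. Put $r=7C$, $e=7(r+4)$ and $K=2C4^e+4$, and take $\kappa$ from Lemma 6. The other constants are chosen in this order:

1. a large integer $p$;
2. a small $\delta>0$;
3. the integer $k$ given by Lemma 6;
4. a large multiple $\ell$ of $4$;
5. a large $q$.

Take the game of Lemma 8, and write its labels as bit strings using an $\mathbb F_2$-basis of $\mathbb F_q$. Functions of labels are now $\mathbb F_2$-valued, and their degrees are taken over $\mathbb F_2$. Let $\mathcal P_j$ be the span of the products $g(y')a(y'')$ with $\deg g\le j$ and $a$ affine. Put $\mathcal P=\mathcal P_{r+3}$. This space has dimension $O(\log m)$ and is preserved by the substitutions $y\mapsto\alpha y$, $\alpha\in\mathbb F_q^*$. Each $\Sigma_T$ is a common zero set of members of $\mathcal P_3$.

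Let $\mathcal C$ and $\mathcal C'$ be the spaces of polynomials on $\mathbb F_2^\ell$ of degree at most $\ell/4$ and $\ell/4+e$. Their dimensions satisfy
$$\Delta\le2^{0.82\ell},\qquad\Delta'\le4^e\Delta.$$
The second bound holds because $\binom\ell{j+1}\le3\binom\ell j$ for $j\ge\ell/4$.

**Definition 2 (Conflict graph).** A vertex consists of a question and an answer. It determines several *bundles*, each a tuple of members of $\mathcal P$ located at a big vertex.

*Left side.* Draw $u$ from its marginal distribution, and then draw edges $(T_1,u),\dots,(T_p,u)$ independently given $u$. Choose uniformly $p^2$ affine functions on $W_u$. For each $i$, also choose uniformly $p$ affine functions of $y'$ and $p$ members of $\mathcal P$. This is the question.

An answer has $f_1=3p^2$ bits, one added to each function. The resulting functions are the *claims*. The bundle at $T_i$ consists of the $2p$ claims with index $i$, together with the claims on $W_u$ composed with $\pi_{T_i,u}$.

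*Right side.* A question consists of uniformly chosen $T_*\in G$, $v\in\mathcal D$, affine maps $\alpha,\beta:\mathbb F_2^\ell\to\mathbb F_q$, and $g_1,\dots,g_k\in\mathcal C\otimes\mathcal P$. We regard each $g_i$ as a map $\mathbb F_2^\ell\to\mathcal P$.

An answer is a tuple $c_1,\dots,c_k\in\mathcal C'$, and has $f_2=k\Delta'$ bits. Each $s$ with $\alpha(s)\ne0$ gives the bundle
$$\big(y\mapsto g_i(s)(\alpha(s)^7y)+c_i(s)\big)_{i\le k}\qquad\text{at}\qquad T_s=T_*+\frac{\beta(s)}{\alpha(s)}v.$$

A left and a right vertex *conflict* if they have bundles at the same $T$ that together have no common zero in $\Sigma_T$. Sets of vertices are measured by drawing a random question and a uniform answer.

This graph can be built in polynomial time, and every question has probability at least $1/\mathrm{poly}(m)$. We first show that a set of right vertices of small measure still reaches almost every big vertex.

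**Lemma 9.** *Let $V$ be a set of right vertices of measure at least $2^{-Cf_2}$, and let $V_T\subseteq\mathcal P^k$ be the set of their bundles at $T$. Then $V_T$ has density at least $2^{-Kk}$ for all but a $\delta$ fraction of $T$.*

*Proof.* Suppose the set $E$ of exceptional $T$ has density above $\delta$. For a random right vertex, let
$$J=\{s:\alpha(s)\ne0,\ T_s\in E\}.$$
By Fourier expansion, the density of $E$ on the random line $T_*+\mathbb F_qv$ has variance at most the bias of $\mathcal D$. So with probability $1-o(1)$ as $q\to\infty$, the set
$$\{(a,b)\in\mathbb F_q^2:a\ne0,\ T_*+(b/a)v\in E\}$$
has density at least $\delta/2$. This set is invariant under $\mathbb F_q^*$. By Lemma 5, given such a line, $J$ is $o(1)$-close to a set containing each point independently with probability at least $\delta/2$.

The *rank* of a subset of $\mathbb F_2^\ell$ is the rank of its evaluation functionals on $\mathcal C$. A set of rank below $\Delta/2$ has at most $2^{\ell-1}$ points. Otherwise some translate of a fixed independent set of size $\Delta$, which is again independent, would meet it in more than $\Delta/2$ points. There are at most $2^{\ell\Delta}$ maximal sets of rank below $\Delta/2$, since each is determined by a basis. Hence
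$$\Pr[\mathrm{rank}\,J<\Delta/2]\le2^{\ell\Delta}\exp(-\delta2^{\ell-2})+o(1).$$

Now condition on everything except the $g_i$, and suppose $J$ has rank at least $\Delta/2$. The bundles at linearly independent points of $J$ are independent and uniform in $\mathcal P^k$. For the vertex to belong to $V$, each must lie in a set of density below $2^{-Kk}$. The measure of $V$ is therefore at most
$$2^{-Kk\Delta/2}+2^{\ell\Delta}\exp(-\delta2^{\ell-2})+o(1).$$
Each term is at most $2^{-Ck\Delta'}/4$, by the choices of $K$, $\ell$ and $q$ respectively. This is a contradiction. ∎

For a linear functional $\varphi$ on $\mathcal P$, let $N_\varphi$ be the space of affine functions $a(y')$ such that $\varphi(ah)=0$ for all $h\in\mathcal P_{r+2}$. Call $\varphi$ *thin* if $N_\varphi$ has codimension at most $r$ among the affine functions of $y'$.

**Lemma 10.** *For each thin $\varphi$ with $\varphi(1)=1$ there is a label $y_\varphi$ with the following property. If $\Sigma$ is a common zero set of members of $\mathcal P_3$, and $\varphi$ kills every member of $\mathcal P$ that vanishes on $\Sigma$, then $y_\varphi\in\Sigma$.*

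*Proof.* Since $1\notin N_\varphi$, the common zeros of $N_\varphi$ form a nonempty affine space $Y$ of dimension below $r$. Choose affine coordinates in which $Y$ is a coordinate subspace. Every member of $\mathcal P$ that vanishes whenever $y'\in Y$ is then a sum of products $ah$ with $a\in N_\varphi$ and $h\in\mathcal P_{r+2}$. So $\varphi$ kills it.

For $w\in Y$, choose $h_w(y')$ of degree below $r$ whose restriction to $Y$ is the indicator of $w$. Then $\sum_w\varphi(h_w)=1$, so some $w$ has $\varphi(h_w)=1$. The functional $a\mapsto\varphi(h_wa)$ on affine functions of $y''$ sends $1$ to $1$. It is therefore evaluation at some point $w''$. Put $y_\varphi=(w,w'')$.

For $c\in\mathcal P_3$, the functions $h_wc$ and $h_wc(w,\cdot)$ agree when $y'\in Y$. Hence $\varphi(h_wc)=c(y_\varphi)$. If $c$ is one of the functions defining $\Sigma$, the left side is zero. ∎

**Lemma 11.** *If $H$ is 4-colorable, one can choose an answer to every question so that no conflict occurs. Otherwise, any left set of measure at least $2^{-Cf_1}$ and any right set of measure at least $2^{-Cf_2}$ contain a conflicting pair.*

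*Proof.* Suppose $H$ is 4-colorable, and take the labeling of Lemma 8. We choose answers so that every bundle at $T$ vanishes at $y_T$. On the left, answer with the true values of the functions. On the right, write $y_{T_*+tv}=\sum_{j=0}^7y_jt^j$ and set
$$\tilde y(s)=\sum_jy_j\,\alpha(s)^{7-j}\beta(s)^j,\qquad c_i(s)=g_i(s)(\tilde y(s)).$$
The bits of $\tilde y(s)$ have degree at most $7$ in $s$, and members of $\mathcal P$ have degree at most $r+4$. So $c_i\in\mathcal C'$. When $\alpha(s)\ne0$ we have $\tilde y(s)=\alpha(s)^7y_{T_s}$, as required.

Now suppose $H$ is not 4-colorable, and fix a right set $V$ of measure at least $2^{-Cf_2}$. Call $T$ *regular* if $V_T$ has density at least $2^{-Kk}$. For regular $T$, let $B_T$ and $Q_T$ be given by Lemma 6, and define
$$L_T=\Sigma_T\cap\{y_\varphi:\varphi\in Q_T^\perp\text{ is thin and }\varphi(1)=1\}.$$
For other $T$ put $L_T=\emptyset$. Each list has at most $2^\kappa$ labels.

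Draw a random left vertex. We first discard three rare events.

*(i) Some $T_i$ is not regular.* By Lemma 9 this has probability at most $p\delta$.

*(ii) Two of the projected lists $\pi_{T_i,u}(L_{T_i})$ intersect.* Label each $T$ by a random member of its list. Label each $u$ by projecting a random member of the list of a random neighbor. This satisfies an edge with probability at least $4^{-\kappa}$ times the probability that the first two projected lists intersect. So (ii) has probability at most $p^24^\kappa\delta$.

For the third event, let $\Sigma_i\subseteq\Sigma_{T_i}$ consist of the labels annihilating the $p+p^2$ affine claims of bundle $i$. Let $I_i$ be the space of members of $\mathcal P$ vanishing on $\Sigma_i$.

*(iii) The vertex has no conflict with $V$, but $1\in I_i+Q_{T_i}$ for some regular $T_i$.* Fix the edges and the affine claims, and choose $z\in(1+I_i)\cap Q_{T_i}$. Since $p>\kappa$, some nontrivial combination $g$ of the other $p$ claims of bundle $i$ lies in $Q_{T_i}$. The function $z+g$ equals $1$ on all admissible zeros of the bundle. If it belonged to $B_{T_i}$, there would be a conflict. So $z+g\in Q_{T_i}\setminus B_{T_i}$. Each fixed nontrivial combination is uniform in $\mathcal P$, so (iii) has probability at most $p2^p\delta$.

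Suppose none of these events occurs and the vertex has no conflict with $V$. For each $i$, duality gives $\varphi\in Q_{T_i}^\perp$ with $\varphi(I_i)=0$ and $\varphi(1)=1$. The $p$ affine claims on $y'$ with index $i$ lie in $N_\varphi$. If $\varphi$ is thin, then $y_\varphi\in\Sigma_i$ by Lemma 10. So for each $i$ one of the following holds:

- $(A_i)$ These $p$ claims lie in $N_\varphi$ for some $\varphi\in Q_{T_i}^\perp$ that is not thin.
- $(B_i)$ All claims on $W_u$ vanish at some point of $\pi_{T_i,u}(L_{T_i})$.

Fix edges for which (i) and (ii) do not occur. The events $A_i$ are independent, and each has probability at most $2^{\kappa-rp}$. So at least $p/2$ of them occur with probability at most $2^p2^{(\kappa-rp)p/2}$.

If at least $p/2>2^r$ of the $B_i$ occur, then the claims on $W_u$ vanish at more than $2^r$ distinct points of the projected lists. These include $r$ affinely independent points. This has probability at most $(p2^\kappa)^r2^{-rp^2}$.

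The left vertices without a conflict in $V$ therefore have measure at most
$$2^{p+\kappa p/2-rp^2/2}+(p2^\kappa)^r2^{-rp^2}+(p+p^24^\kappa+p2^p)\delta.$$
Since $r=7C$, this is below $2^{-3Cp^2}=2^{-Cf_1}$ when $p$ is large and then $\delta$ is small. ∎

When negative weights are light, a single conflict is of no use. We now amplify as in [25], and show in addition that every large submatrix has many conflicts.

**Lemma 12.** *For every $\epsilon>0$ there is $c$ such that, given $H$ and $N\ge m^c$, one can construct in time $\mathrm{poly}(N)$ a matrix $B_0\in\{0,1\}^{N\times N}$ with the following properties. If $H$ is 4-colorable, $B_0$ has a zero submatrix with both sides at least $N^{1-\epsilon}$. Otherwise, every submatrix with both sides at least $N^\epsilon$ has average at least $N^{-\epsilon}$.*

*Proof.* It suffices to prove this with $3\epsilon$ in place of $\epsilon$. Take $b$ from Lemma 3, and build the conflict graph with $C\ge2+b/\epsilon$. Let it have $n_0=\mathrm{poly}(m)$ vertices. Let $N_1$ be the largest power of two with $N_1^{1+\epsilon}\le N$. Then $N_1\ge N^{1-\epsilon}$.

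For side $i\in\{1,2\}$, take $\Gamma:[N_1]\times[D]\to[M]$ from Lemma 3 with $s=2^{-(C-2)f_i}$. Map $[M]$ to the questions of that side so that a question of probability $\mu$ has at most $2\mu M$ preimages. This is possible for large $c$, since then $\mu M\ge1$ for every question.

A row (for $i=1$) or column (for $i=2$) consists of an element $z\in[N_1]$ and answers to its $D$ questions. It thus lists $D$ vertices of the conflict graph. Each $z$ gives $2^{f_iD}\le N_1^\epsilon$ rows or columns. An entry is $1$ if its row and column list a conflicting pair, and is $0$ otherwise. Pad with all-one rows and columns to size $N$. The colorable case follows from Lemma 11.

In the other case, consider a submatrix with both sides at least $N^{3\epsilon}$. We may assume that less than half of each side is padding. Let $U$ be its side $i$. Call a vertex *popular* if at least $|U|/(4n_0)$ members of $U$ list it. At most $|U|/4$ members list an unpopular vertex. So at least $|U|/4\ge N_1^{2\epsilon}$ members are not padding and list only popular vertices.

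These members involve at least $N_1^\epsilon$ values of $z$. Their questions therefore have total probability at least $s/2$, and the popular vertices have measure at least $s2^{-f_i-1}\ge2^{-Cf_i}$. This holds on both sides, so two popular vertices conflict by Lemma 11. The average of the submatrix is then at least $1/(16n_0^2)\ge N^{-\epsilon}$. ∎

### 2.4 $\{-\rho,1\}$-MWEB and General Weights

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is $c$ with the following property. Let $H$, $\eta$ and $\rho$ satisfy $R=\eta\min\{1,\rho\}\ge(m\log\eta)^c$. In deterministic time $\eta^{O_\epsilon(\log\eta/\log R)}$ one can construct an $\eta\times\eta$ instance of $\{-\rho,1\}$-MWEB whose optimum is at least $\eta R^{1-\epsilon}$ if $H$ is 4-colorable, and at most $\eta R^\epsilon$ otherwise.*

*Proof.* We obtain the bounds $\Omega(\eta R^{1-3\epsilon})$ and $O(\eta R^{5\epsilon})$ for $\epsilon<1/8$. Replacing $\epsilon$ by $\epsilon/9$ then gives the statement. Take $B_0$ from Lemma 12 with $N=\lceil R\rceil$.

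If $\rho\ge N^\epsilon$, then $N=R=\eta$. Give weight $1$ to the zeros of $B_0$ and weight $-\rho$ to its ones. In the colorable case the optimum is at least $\eta^{2-2\epsilon}$. Otherwise, a submatrix of positive sum has a side below $\eta^\epsilon$, so its sum is at most $\eta^{1+\epsilon}$.

Now let $\rho<N^\epsilon$. Put $\sigma=\min\{1,\rho\}=R/\eta$ and $\theta=N^{-\epsilon}/2$. Repeat each row and column of $B_0$ either $\lfloor\eta/N\rfloor$ or $\lceil\eta/N\rceil$ times to obtain an $\eta\times\eta$ matrix $B$. Define, entrywise,
$$\overline W=\tfrac\sigma4(\theta-B).$$
In the colorable case, $\overline W$ has a submatrix of area $a\ge\eta^2N^{-2\epsilon}/4$ and sum $\sigma\theta a/4$.

In the other case, every submatrix of $2\theta-B_0$ has sum at most $2\theta N^{1+\epsilon}=N$. A bilinear form on a product of boxes is maximized at vertices. So every submatrix of $2\theta-B$ has sum at most $(2\eta/N)^2N$. Consequently, every submatrix of $\overline W$ of area $a$ has sum at most $\eta-\sigma\theta a/4$.

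It remains to round $\overline W$. Choose the entries $W_{xy}\in\{-\rho,1\}$ independently with means $\overline W_{xy}$. Each equals $1$ with probability at most $2\sigma$. The entries of $Y=(W-\overline W)/(1+\rho)$ thus have mean zero, and their absolute moments of order at least two are at most $2\sigma$.

Let $j=\lceil\log\eta/(\epsilon\log R)\rceil$, and expand $\mathrm{tr}\,(YY^{\mathsf T})^j$ over closed walks of length $2j$. A walk with nonzero expectation uses each of its edges at least twice. It has $t\le j$ distinct edges and at most $t+1$ vertices, and it contributes at most $(2\sigma)^t$. There are at most $(2j)^{2j}$ patterns of coincidences among its vertices. Hence
$$\mathbb E\,\mathrm{tr}\,(YY^{\mathsf T})^j\le(2j)^{2j}\,\eta\,(2R)^j.$$
The method of conditional expectations finds a matrix $W$ satisfying this bound in time $\eta^{O(j)}$. For large $c$, its error in operator norm is
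$$\|W-\overline W\|\le(1+N^\epsilon)\cdot2j\cdot R^{\epsilon/2}\sqrt{2R}\le R^{1/2+2\epsilon}.$$
Rounding therefore changes the sum of a submatrix of area $a$ by at most
$$R^{1/2+2\epsilon}\sqrt a\le\frac{\sigma\theta a}8+\frac{2R^{1+4\epsilon}}{\sigma\theta}=\frac{\sigma\theta a}8+O(\eta R^{5\epsilon}).$$
Together with the two estimates for $\overline W$, this gives the required bounds. ∎

We can now state the general result.

**Theorem 2.** *Let $\mathcal S$, $\rho$ and $R$ be as in Section 1. Then $\mathcal S$-MWEB can be approximated within $2+4R$ in polynomial time. For all constants $\epsilon,\gamma>0$, no polynomial-time algorithm approximates it within $R^{1-\epsilon}$ in any of the following cases, where the bounds on $R$ are for all large $\eta$:*

1. *$R\ge\eta^\gamma$ and $\mathsf P\ne\mathsf{NP}$;*
2. *$R\ge2^{(\log\eta)^\gamma}$ and $\mathsf{NP}\not\subseteq\mathsf{DTIME}(2^{\mathrm{polylog}\,n})$;*
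3. *$R\ge(\log\eta)^{\omega(1)}$ and $\mathsf{NP}\not\subseteq\bigcap_{\beta>0}\mathsf{DTIME}(2^{n^\beta})$.*

*Proof.* Scale the weights so that the least positive weight is $1$ and the least weight is $-\rho$.

For the algorithm, split the rows into $\lceil\eta/t\rceil$ groups of at most $t=1+\lfloor1/(2\rho)\rfloor$ rows. Take the group with the largest sum of positive entries, and all columns having a positive entry in that group. Within the group, each chosen column has positive weight at least $1$ and negative weight of magnitude at most $(t-1)\rho\le1/2$. The solution thus keeps at least half of the group's positive weight. The optimum is at most the sum of all positive entries, so the ratio is at most $2\lceil\eta/t\rceil\le2+4R$.

For hardness, apply Theorem 1 with $\epsilon/3$. Its instances use only the weights $-\rho$ and $1$, and an $R^{1-\epsilon}$-approximation decides whether $H$ is 4-colorable. In case 1, the condition $R\ge(m\log\eta)^c$ holds for some $\eta=m^{O(1)}$, and the reduction is polynomial. In case 2 it holds for some $\eta=2^{\mathrm{polylog}\,m}$, and the reduction is quasi-polynomial. In case 3 it holds for $\eta=2^{\lceil m^\beta\rceil}$, for every fixed $\beta>0$ and large $m$, and the total time is $2^{O(m^{2\beta})}$. ∎

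**Corollary 1.** *For every $\epsilon>0$, $\{-1,1\}$-MWEB is NP-hard to approximate within $n^{1-\epsilon}$. More generally, if $\rho=\Theta(\eta^\delta)$ for a fixed $\delta>-1$, then ratio $O(n^{\min\{1,1+\delta\}})$ is achievable, and ratio $n^{(1-\epsilon)\min\{1,1+\delta\}}$ is NP-hard.*

## 3 Two Applications

We return to the two problems that motivated [22], using the formulations given there.

### 3.1 The Simple SAMBA Model

In the simple model of Tanay, Sharan and Shamir [23], the input is a bipartite graph of edge density $p<1/2$. Edges have weight $-1-\log p$, and non-edges have weight $-1-\log(1-p)$. The *significance* of a bicluster is its total weight. Tan's bound is $n^\epsilon$, for some $\epsilon>0$, under $\mathsf{RP}\ne\mathsf{NP}$. Since the weights depend on the input, the reduction must also control the density.

**Theorem 3.** *For every $\epsilon>0$, the maximum significance in the simple SAMBA model is NP-hard to approximate within $n^{1-\epsilon}$.*

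*Proof.* At $p=1/4$ the weights are $1$ and $-\log(3/2)$. Apply Theorem 1 with $\epsilon/3$ and a rational $\rho$ within $1/\eta$ of $\log(3/2)$. In its proof all entries of $\overline W$ are at least $-\rho/4$, and rounding changes their average by $o(1)$. So the positive entries of $W$ have density at least
$$\frac{3\rho}{4(1+\rho)}-o(1)>\frac14.$$
Let these entries be the edges. Add at most $3\eta$ isolated vertices to one side to make the density $1/4+O(1/\eta)$. These vertices never improve a solution. The SAMBA weights are now within $O(1/\eta)$ of $1$ and $-\rho$. The optimum changes by $O(\eta)$, so the gap of Theorem 1 is preserved up to a constant factor. ∎

The exponent is optimal, since the best star is an $n$-approximation.

### 3.2 Minimum Description Length with Holes

In the two-dimensional, two-level MDLH problem [6], one covers the ones of a binary matrix by regions. A region is a cell, a row, a column, or the whole matrix. The length of the description is the number of regions plus the number of covered zeros. Tan proved exact hardness under $\mathsf{RP}\ne\mathsf{NP}$. His correspondence with MWEB now gives a large additive gap.

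**Theorem 4.** *For every $\epsilon>0$, it is NP-hard to approximate the optimum of two-dimensional, two-level MDLH within an additive $n^{2-\epsilon}$, where $n$ is the total number of rows and columns.*

*Proof.* Take a $\{-1,1\}$-MWEB instance with optimum $\mathrm{OPT}\ge0$. Replace weight $1$ by the entry $0$ and weight $-1$ by the entry $1$, and let $z$ be the number of zeros.

A description using the whole matrix has length at least $z$. For any other description, let $U_1$ and $U_2$ be the rows and columns not used as regions. It pays for every zero outside $U_1\times U_2$ and every one inside. This cost is $z$ minus the weight of $U_1\times U_2$, and it can be attained with at most $n$ further regions.

The optimum length therefore lies between $z-\mathrm{OPT}$ and $z-\mathrm{OPT}+n$. Apply Theorem 1 with $\rho=1$ and a sufficiently small exponent. ∎

## 4 Concluding Remarks

Assuming $\mathsf P\ne\mathsf{NP}$, the best polynomial-time ratio for $\mathcal S$-MWEB lies between $R^{1-\epsilon}$ and $O(R)$ whenever $R\ge\eta^{\Omega(1)}$. In this range the exponent depends on only two weights, the most negative and the least positive. Two questions remain.

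1. Theorem 2 gives a constant ratio when $\rho=O(1/\eta)$, but gives no lower bound when $R$ is at most polylogarithmic in $\eta$. Is ratio $R^{1-\epsilon}$ NP-hard for every sufficiently large constant $R$?

2. For $\{-1,1\}$-MWEB, how large a subpolynomial factor can a polynomial-time algorithm save over the ratio $n$?
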